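# Characterizing the Cost of Sampled Ranking Evaluation with List Stability

Claude

*Autonomous unpublished manuscript*

## Abstract

Ranking models are often evaluated on a sample of the items, although sampled metrics can order two models incorrectly. Several corrections are known, but the number of scores that reliable evaluation requires has remained open. We determine it, up to logarithmic factors, for every monotone ranking metric and any number of relevant items. For small error $\varepsilon$ it is $S/\varepsilon^2$, where $S$ measures the listwise on-average stability of the metric. The upper bound is attained by a non-adaptive estimator that sorts samples of random size and stretches them to full length. The lower bound holds for all adaptive procedures. A logarithmic gap is unavoidable: one metric has $S\asymp1$ and complexity $\Theta(\varepsilon^{-2}\log^2(1/\varepsilon))$. For mean average precision with $N^+$ relevant and $N^-$ irrelevant items, the complexity is $\Theta(N^-/(N^+\varepsilon^2))$. If $N^+\ge1/\varepsilon$, every correction of the usual fixed-size protocol loses a further factor of nearly $1/\varepsilon$.

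## 1 Introduction

Average precision (AP), NDCG and Recall@$k$ are the standard criteria for comparing retrieval and recommendation models. Computing them exactly takes one model score per query–item pair. A common shortcut ranks the relevant items against a small random sample of irrelevant ones.

Krichene and Rendle [2] showed that this shortcut can reverse the order of two models, even in expectation. They derived corrections that trade bias for variance, and advised against sampling. Later work refined the corrections [3, 4] and chose sample sizes adaptively [5]. Appendix A discusses related work.

These studies analyze particular estimators, mostly with one relevant item per query. They leave open *which metrics can be evaluated cheaply by some sampling scheme, and how cheaply*. Our goal is to ***determine the number of scores needed to evaluate any monotone ranking metric.***

There are three obstacles.

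- **(a)** A metric may be a discontinuous function of many positions, so error bounds for smooth functions of a few averages do not apply.
- **(b)** The bias of a sampled metric does not average out over queries.
- **(c)** A lower bound must cover procedures that use past scores to decide which query to examine next.

We start from two ideas of Wen et al. [1], who study the generalization of AUPRC optimization. Their estimator is designed to be invariant to the sampling rate, and it stretches a sorted mini-batch of scores to the length of the full list. Their analysis measures the average effect of replacing one example, separately in each class, and multiplies it by the number of examples of that class in a list. We apply this notion of stability to the metric instead of the learning algorithm.

For **(a)**, we trap the true list and the stretched list between two random lists with nearly the same law. For **(b)**, we randomize the sample size, as in multilevel Monte Carlo [6, 7]. For **(c)**, we bound the information gained per revealed score.

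The contributions are as follows.

- **Algorithmically**, one estimator is exactly unbiased for every monotone metric. It reads $O(\log N^-)$ scores per query on average and has variance $O(S\log^3N^-)$.
- **Theoretically**, stability characterizes the optimal cost up to logarithms, and the logarithms cannot all be removed. To our knowledge, this is the first such characterization.
- **Technically**, we show that monotonicity turns an on-average stability bound into an error bound for every fixed list, with no loss in the number of relevant items.

## 2 Problem Formulation

### 2.1 Preliminaries on Ranking Metrics

**Notations.** Each query has $N^+$ relevant and $N^-$ irrelevant items, where $1\le N^+\le N^-$. Their scores form $x=(x^+,x^-)\in\mathbb R^{N^+}\times\mathbb R^{N^-}$. Items are ranked by decreasing score. Ties place irrelevant items first and are otherwise broken by index. Let $r_1<\dots<r_{N^+}$ be the positions of the relevant items. Order statistics $z_{(1)}\le z_{(2)}\le\cdots$ are increasing. The constants $c,C>0$, and those in $\lesssim$ and $\asymp$, are absolute.

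A *metric* is a nonconstant function $M(r)\in[0,1]$, also written $M(x)$. Put $B=\max M-\min M$. The metric is *monotone* if $r\le r'$ coordinatewise implies $M(r)\ge M(r')$. It is then nondecreasing in $x^+$, nonincreasing in $x^-$, and symmetric within each class. Metrics are monotone unless stated otherwise. With $w(r)=1/\log_2(1+r)$, examples are

$$\mathrm{AUC}=1-\frac{\sum_i(r_i-i)}{N^+N^-},\qquad \mathrm{RR}=\frac1{r_1},\qquad \mathrm{AP}=\frac1{N^+}\sum_i\frac i{r_i},$$

$$\mathrm{NDCG}=\frac{\sum_iw(r_i)}{\sum_iw(i)},\qquad \text{Recall@}k=\frac{\#\{i:r_i\le k\}}{N^+}.$$

### 2.2 Sampled Evaluation

An *evaluator* has access to an i.i.d. sequence of queries from an unknown law $\mathcal D$. Relevance labels are known and scores are hidden. At each step it chooses a query and an item, and pays one unit to see the score. Its choices may be random and may depend on everything seen so far.

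The evaluator is *$\varepsilon$-accurate* if, for every $\mathcal D$, its output is within $\varepsilon$ of $\mu=\mathbb E_{\mathcal D}M(x)$ with probability at least $3/4$. The complexity of $M$ is

$$T(\varepsilon)=\inf_{\varepsilon\text{-accurate evaluators}}\ \sup_{\mathcal D}\ \mathbb E[\text{number of scores read}].$$

Scoring complete lists for a sample of queries gives $T(\varepsilon)\lesssim N^-B^2/\varepsilon^2$ when $\varepsilon\le B$. Item sampling is useful only if it beats this baseline.

## 3 Unbiased Sampled Evaluation

### 3.1 Listwise Stability of a Metric

A *section* of $M$ is a function $f:\mathbb R^n\to[0,1]$ obtained by fixing the scores of one class. The other class is called *free*, and $n\in\{N^+,N^-\}$ is its size. For a finitely supported law $\theta$ on $\mathbb R$, let $X\sim\theta^{\otimes n}$ and $\bar f(\theta)=\mathbb Ef(X)$.

**Definition 1 (Listwise On-average Metric Stability).** Let

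$$\gamma^\pm=\sup_{f,\theta}\sqrt{\operatorname{Var}\big(\mathbb E[f(X)\mid X_1]\big)},$$

where $f$ ranges over the sections with free class $\pm$. The *stability number* of $M$ is

$$S=\max\{N^+\gamma^+,\,N^-\gamma^-\}^2.$$

Thus $\gamma^\pm$ measures the effect of replacing one score, averaged over the rest of its class.

Changes in $M$ far below the target accuracy should not count. To discard them, use the Fisher–Rao distance $d(\theta,\theta')=2\arccos\sum_a\sqrt{\theta(a)\theta'(a)}$. For $0<\tau\le B$, define the stability at resolution $\tau$ by

$$S_\tau=\sup\left\{\frac{|\bar f(\theta)-\bar f(\theta')|^2}{d(\theta,\theta')^2}:\ f\text{ a section},\ |\bar f(\theta)-\bar f(\theta')|\ge\tau\right\},$$

and put $S_0=S$.

**Proposition 1.** We have $B^2/\pi^2\le S_\tau\le S\le N^-B^2/4$, and $S_\tau\uparrow S$ as $\tau\downarrow0$. For every section and every $\tau\in[0,B]$,

$$|\bar f(\theta)-\bar f(\theta')|\le\tau+\sqrt{S_\tau}\,d(\theta,\theta').\tag{1}$$

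### 3.2 The Stretched Estimator

Fix a depth $m\ge1$ and treat the two classes independently. A class of size $n\le m$ is scored completely. From a class of size $n>m$, draw $m$ scores $z_1,\dots,z_m$ with replacement and form the list

$$\hat x_j=z_{(\lceil mj/n\rceil)},\qquad j=1,\dots,n.$$

Set $\widehat M_m=M(\hat x^+,\hat x^-)$. This is a piecewise constant version of the interpolation in [1], applied to both classes. It restores the true class sizes at any sampling rate.

### 3.3 Analysis of the Approximation Error

**Proposition 2.** For every query $x$, every $m\ge1$ and every $\tau\in[0,B]$,

$$\big(\mathbb E|\widehat M_m-M(x)|^2\big)^{1/2}\le2\tau+C_0\sqrt{S_\tau}\,\frac{\log(em)}{\sqrt m},$$

where $C_0$ is an absolute constant.

**Remark 1.** Definition 1 concerns only i.i.d. lists, whereas Proposition 2 holds for each fixed list. No continuity of $M$ is assumed.

### 3.4 Evaluation Algorithm

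We remove the bias with the single-term randomization of Rhee and Glynn [7]. Write $\widehat M_{1/2}=\min M$.

> **Algorithm 1.** Input: a top level $L$ and a number of queries $U$.
>
> For each of $U$ fresh queries:
> 1. Draw $l\in\{0,\dots,L\}$ with probability $p_l\propto2^{-l}$.
> 2. Compute $\widehat M_{2^l}$ and $\widehat M_{2^{l-1}}$ from independent samples of this query.
> 3. Record $Y=\min M+(\widehat M_{2^l}-\widehat M_{2^{l-1}})/p_l$.
>
> Output the average of the recorded values.

**Theorem 1 (Unbiased Evaluation).** Let $L=\lceil\log_2N^-\rceil$. Algorithm 1 reads at most $3(L+1)$ scores per query in expectation, and

$$\mathbb E[Y\mid x]=M(x),\qquad\operatorname{Var}Y\lesssim S\log^3(2N^-).$$

**Remark 2.** The expected output orders any two models correctly, which is the consistency requirement of [2]. Unbiasedness alone could be obtained by scoring a complete list with small probability. The gain is in the worst-case product of cost and variance, which is $S$ up to logarithms instead of $N^-B^2$.

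Appendix B proves the results of this section.

## 4 Evaluation Complexity via Stability

### 4.1 Matching Upper and Lower Bounds

**Theorem 2 (Complexity via Stability).** For every monotone metric and every $0<\varepsilon\le B/10$,

$$\frac{2}{25}\,\frac{S_{10\varepsilon}}{\varepsilon^2}\ \le\ T(\varepsilon)\ \le\ C\,\frac{S_{\varepsilon/8}}{\varepsilon^2}\,\log^4\!\Big(2+\min\Big\{N^-,\frac{S}{\varepsilon^2}\Big\}\Big).$$

Algorithm 1 attains the upper bound. In particular, for all sufficiently small $\varepsilon$,

$$S/\varepsilon^2\lesssim T(\varepsilon)\lesssim S\log^4(2N^-)/\varepsilon^2.$$

**Remark 3.** Algorithm 1 chooses its items before seeing any score. For small $\varepsilon$, adaptive sampling therefore improves the worst-case cost by at most a polylogarithmic factor.

### 4.2 Necessity of Logarithmic Factors

**Theorem 3.** There is a fixed decreasing Lipschitz function $F:[0,1]\to[0,1]$ with the following property. For $N^+=1$, the metric $M=F((r_1-1)/N^-)$ has $S_\tau\asymp1$ for all $\tau\le1/2$, while

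$$T(\varepsilon)\asymp\varepsilon^{-2}\log^2(1/\varepsilon)\qquad\text{whenever }(N^-)^{-1/2}\le\varepsilon\le1/450.$$

**Remark 4.** AUC has the same stability up to constants, but its complexity is $\Theta(\varepsilon^{-2})$. Hence the exponent $4$ in Theorem 2 cannot be lowered below $2$.

The same proof applies to a nested expectation $\mathbb EF(\mathbb E[V\mid W])$ with Bernoulli $V$. It shows that the usual multilevel cost $\varepsilon^{-2}\log^2(1/\varepsilon)$ for Lipschitz $F$ [6] is optimal, even among adaptive methods.

Appendix C proves both theorems.

## 5 Standard Metrics

### 5.1 Main Results

**Theorem 4.** The following orders hold, where $\widetilde\Theta$ hides the logarithmic factor in Theorem 2.

| Metric | Order of $S$ | $T(\varepsilon)$ | Range of $\varepsilon$ |
|---|---|---|---|
| AUC | $1$ | $\Theta(S/\varepsilon^2)$ | $\varepsilon\le1/10$ |
| RR | $N^-$ | $\Theta(S/\varepsilon^2)$ | $\varepsilon\le1/40$ |
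| AP | $N^-/N^+$ | $\Theta(S/\varepsilon^2)$ | $\varepsilon\le1/40$ |
| NDCG | $N^-/(N^+\log^2(2N^+))$ | $\widetilde\Theta(S/\varepsilon^2)$ | $\varepsilon\le c/\log(2N^+)$ |
| Recall@$k$, $k\le N^-/32$ | $N^-\min\{1,k/(N^+)^2\}$ | $\widetilde\Theta(S/\varepsilon^2)$ | $\varepsilon\le\min\{1,k/N^+\}/20$ |

With one relevant item, the last four rows match the baseline of Section 2.2. The advice of [2] is thus optimal in the worst case in that setting. With many relevant items, sampling saves a factor of order $N^+$ for AP. For Recall@$k$, it can help only when $k\ll(N^+)^2$.

### 5.2 Ablation Analysis

**Effect of the random depth.** A *fixed-depth* evaluator chooses $U$ and $m$ in advance. For each of $U$ queries it sees all relevant scores for free, together with $m$ uniformly sampled irrelevant scores, drawn with or without replacement. Its output is any function of these data. This includes the corrections in [2, 3, 4].

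**Theorem 5.** For $\varepsilon\le1/40$, every $\varepsilon$-accurate fixed-depth evaluator of AP satisfies

$$Um\gtrsim\frac{N^-}{\varepsilon^2(1+\varepsilon N^+)\log^{5/2}(N^-/\varepsilon)}.$$

If $N^+\le1/\varepsilon$, fixed-depth sampling saves at most logarithms over scoring complete lists. If $N^+\ge1/\varepsilon$, it costs nearly $1/\varepsilon$ times the optimum.

**Effect of monotonicity.** Stability alone does not give Theorem 2.

**Proposition 3.** If $N^+$ is odd and $N^-\ge100(N^++1)$, there is a metric, not required to be monotone, with $S\le9$ and $T(1/10)\gtrsim\sqrt{N^+}$.

Appendix D proves the results of this section.

## 6 Conclusion & Future Work

Listwise stability determines the cost of evaluating a monotone ranking metric up to logarithms, and stretched samples of random size attain this cost. Two limitations remain. The best general exponent of the logarithm lies between $2$ and $4$, and we have not identified it. The bounds are also worst-case over $\mathcal D$, so adaptive methods may gain more on particular models.

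## Appendix A: Related Work

### A.1 Sampled Metrics and Binomial Mixtures

With one relevant item and sampling with replacement, the sampled rank follows a shifted binomial mixture [2]. Recovery of such mixtures is studied in [10, 11]. The recent paper [12] treats pass@$N$, a functional closely related to Recall@1. Lee and Valiant [13] prove optimal adaptive bounds for estimating the fraction of positively biased coins under a gap assumption. These are the closest complexity results we know, and each has one Bernoulli parameter per unit. Theorem 2 allows an arbitrary monotone function of $N^+$ positions.

### A.2 Multilevel Estimation and Moduli of Continuity

Multilevel estimation and its unbiased form are established methods [6, 7]. They have been applied to functions of expectations [8] and to robust risks [9]. Our addition is the error bound of Proposition 2 and the lower bounds.

The quantity $S_\tau$ is a form of the Hellinger modulus of Donoho and Liu [14]. Combining stochastic domination with closeness in information distance follows an idea of Guo, Huang and Zhang [15] in auction theory. Theorem 5 uses moment matching, as in [16]. The AP estimator in Appendix D.1 samples until an item outranks a given relevant item, as the WARP loss does [17].

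## Appendix B: Details on Error Analysis

### B.1 Proof of Proposition 1

Let $\theta_t=\xi_t^2$, where $\xi_t$ is a smooth path of nonnegative unit vectors on a finite set. Put $g_t(a)=\mathbb E_{\theta_t}f(a,X_2,\dots,X_n)-\bar f(\theta_t)$. Symmetry and Cauchy–Schwarz give

$$\Big|\frac{d}{dt}\bar f(\theta_t)\Big|=2n\Big|\sum_a\xi_t(a)\dot\xi_t(a)g_t(a)\Big|\le2n\|\dot\xi_t\|_2\sqrt{\operatorname{Var}_{\theta_t}g_t}.$$

The great-circle arc from $\sqrt\theta$ to $\sqrt{\theta'}$ has length $d(\theta,\theta')/2$. Hence $|\bar f(\theta)-\bar f(\theta')|\le\sqrt S\,d(\theta,\theta')$, and $S_\tau\le S$. The tangent direction $\dot\xi_0=\xi_0g_0$ gives equality in Cauchy–Schwarz. Short arcs in this direction show that $S_\tau\uparrow S$. For $\tau>0$, inequality (1) follows from the definition of $S_\tau$.

Fix $x^+=0$ and take the point masses at $-1$ and $1$ for the irrelevant class. They produce the best and worst rankings and are at distance $\pi$. Thus $S_\tau\ge B^2/\pi^2$.

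Finally, the variables $\mathbb E[f\mid X_j]-\bar f$ are the projections of $f-\bar f$ onto mutually orthogonal subspaces. Therefore $n\operatorname{Var}\mathbb E[f\mid X_1]\le\operatorname{Var}f\le B^2/4$, which gives $S\le N^-B^2/4$. ∎

### B.2 Proof of Proposition 2

Let $\alpha(u)=\arcsin\sqrt u$, and let $A$ be the image under $\alpha$ of a uniform variable on $[0,1]$. Its density is $p(t)=\sin2t$ on $[0,\pi/2]$ and zero elsewhere.

**Step 1: sorted samples.** Put $\delta_l^2=2\log(el)/l$, which decreases in $l\ge1$. Call $l$ independent copies of $A$ *regular* if

$$|A_{(\lceil lu\rceil)}-\alpha(u)|\le\delta_l\quad\text{for all }u\in(0,1].$$

By Jensen's inequality, the Bernoulli divergence satisfies

$$\mathrm{kl}(u,v)\ge-2\log\cos(\alpha(u)-\alpha(v))\ge(\alpha(u)-\alpha(v))^2.$$

The binomial Chernoff bound then shows that each of the events

$$A_{(i)}<\alpha(i/l)-\delta_l,\qquad A_{(i)}>\alpha((i-1)/l)+\delta_l$$

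has probability at most $e^{-l\delta_l^2}$. If none of these $2l$ events occurs, the sample is regular. So regularity fails with probability at most $2l/(el)^2\le1/l$.

**Step 2: shifts.** For $s>0$,

$$\int\big(\sqrt{p(t+s)}-\sqrt{p(t)}\big)^2dt\lesssim s^2\log(e+1/s).\tag{2}$$

This is trivial for $s\ge1/10$. For smaller $s$, points within $2s$ of an endpoint contribute $O(s^2)$, because both densities are $O(s)$ there. At an interior point at distance $y>2s$ from the nearest endpoint, the integrand is $O(s^2/y)$, because $|(\sqrt p)'|^2\le1/p$. Integration proves (2).

**Step 3: one class.** Let $f$ be a section, let $x\in\mathbb R^n$ be its free list, and suppose $m<n$. Define the nondecreasing function $Q(t)=x_{(\lceil n\sin^2t\rceil)}$ on $(0,\pi/2]$. Extend it by $x_{(1)}$ on the left and $x_{(n)}$ on the right.

Then $Q(A)$ is a uniform draw from $x$, so we may write $z_i=Q(A_i)$. With $\alpha_j=\alpha(j/n)$, we have $x_{(j)}=Q(\alpha_j)$. If $A_1,\dots,A_m$ are regular, then

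$$Q(\alpha_j-\delta_m)\le x_{(j)},\ \hat x_j\le Q(\alpha_j+\delta_m)\quad\text{for all }j.$$

Take fresh copies $A'_1,\dots,A'_n$ and set

$$X_j^{\rm lo}=Q(A'_j-2\delta_m),\qquad X_j^{\rm hi}=Q(A'_j+2\delta_m).$$

Each list is i.i.d., with finitely supported law $\theta_{\rm lo}$ or $\theta_{\rm hi}$. If the fresh copies are also regular, then $\delta_n\le\delta_m$ gives

$$X^{\rm lo}_{(j)}\le x_{(j)},\ \hat x_j\le X^{\rm hi}_{(j)}\quad\text{for all }j.$$

Symmetry and monotonicity now imply $|f(\hat x)-f(x)|\le|f(X^{\rm hi})-f(X^{\rm lo})|$.

The difference $f(X^{\rm hi})-f(X^{\rm lo})$ has the same sign for every realization. Averaging over the fresh copies therefore gives, whenever $A_1,\dots,A_m$ are regular,

$$|f(\hat x)-f(x)|\le|\bar f(\theta_{\rm hi})-\bar f(\theta_{\rm lo})|+B/n.$$

The distance $d$ is within a constant factor of the Hellinger distance, which cannot increase under the map $Q$. By (2) with $s=4\delta_m$, we get $d(\theta_{\rm hi},\theta_{\rm lo})\lesssim\log(em)/\sqrt m$. An irregular sample contributes at most $B/\sqrt m$ in $L^2$. Using (1) and $B\le\pi\sqrt{S_\tau}$,

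$$\|f(\hat x)-f(x)\|_{L^2}\le\tau+C\sqrt{S_\tau}\,\log(em)/\sqrt m.$$

**Step 4: two classes.** Write

$$\widehat M_m-M(x)=\big[M(\hat x^+,\hat x^-)-M(x^+,\hat x^-)\big]+\big[M(x^+,\hat x^-)-M(x^+,x^-)\big].$$

Apply Step 3 to each bracket, conditioning on $\hat x^-$ in the first. A class that is scored completely contributes zero. ∎

### B.3 Proof of Theorem 1

We have $2^{-l-1}\le p_l\le2^{-l}$, and level $l$ reads at most $3\cdot2^l$ scores. This gives the cost. For any $L$, telescoping gives $\mathbb E[Y\mid x]=\mathbb E[\widehat M_{2^L}\mid x]$, and

$$\operatorname{Var}Y\le2B^2+\sum_{l=1}^L2^{l+1}\,\mathbb E\big(\widehat M_{2^l}-\widehat M_{2^{l-1}}\big)^2.\tag{3}$$

If $2^L\ge N^-$, then $\widehat M_{2^L}=M(x)$. By Proposition 2 with $\tau=0$, the $l$th term of the sum is $O(S(l+1)^2)$. Also $B^2\le\pi^2S$. ∎

## Appendix C: Proofs on Complexity via Stability

### C.1 An Information Inequality

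Consider queries generated from a latent variable $\lambda$ with finite range. One class has fixed scores that do not depend on $\lambda$. Given $\lambda$, the free class is i.i.d. from a finitely supported law $\theta_\lambda$.

Under $\mathcal D_0$ let $\lambda\sim G$. Under $\mathcal D_1$ let $\lambda\sim(1+g)G$, where $\mathbb E_Gg=0$ and $|g|\le1/2$. The *transcript* $\mathcal T$ consists of the evaluator's random seed, choices and observations. For query $u$, put

$$Z_u=\mathbb E_0[g(\lambda_u)\mid\mathcal T].$$

**Lemma 1.** If the means of $M$ under $\mathcal D_0$ and $\mathcal D_1$ differ by more than $2\varepsilon$, every $\varepsilon$-accurate evaluator with finite expected cost satisfies $\mathbb E_0\sum_uZ_u^2\ge1/2$.

*Proof.* Let $\ell_u(\lambda)$ be the likelihood of the scores revealed in query $u$. Given the seed and the latent variables, a feasible transcript has probability $\prod_u\ell_u(\lambda_u)$. Hence the posterior of $\lambda_u$ under $\mathcal D_0$ is proportional to $\ell_uG$, and the likelihood ratio of the transcript is $\prod_u(1+Z_u)$.

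Untouched queries have $Z_u=0$, so $\sum_u|Z_u|$ is integrable. Each $Z_u$ has mean zero. Since $-\log(1+z)\le-z+z^2$ for $|z|\le1/2$, the transcript laws satisfy

$$\mathrm{KL}(\mathbb P_0\|\mathbb P_1)\le\mathbb E_0\sum_uZ_u^2.$$

The output lies within $\varepsilon$ of the first mean with probability at least $3/4$ under $\mathbb P_0$ and at most $1/4$ under $\mathbb P_1$. By data processing, the divergence is at least $\mathrm{kl}(3/4,1/4)>1/2$. ∎

### C.2 Proof of Theorem 2

**Lower bound.** Take a section and laws $\theta_{\pm1}$ with $\Delta=\bar f(\theta_1)-\bar f(\theta_{-1})\ge10\varepsilon$. Write $d$ for their distance. Let $\lambda$ be uniform on $\{\pm1\}$, and let $g=\delta\lambda$ with $\delta=5\varepsilon/\Delta$. The two means differ by $\delta\Delta/2>2\varepsilon$.

Let $q_u$ be the current posterior probability of $\lambda_u=1$, and put $b_u=2\sqrt{q_u(1-q_u)}$. Initially $b_u=1$. When a new free score of query $u$ is read, the conditional mean of the updated $b_u$ is

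$$2\sum_a\sqrt{q_u\theta_1(a)\,(1-q_u)\theta_{-1}(a)}=b_u\cos(d/2).$$

Each such read thus raises $\sum_u(1-b_u)$ by at most $d^2/8$ in conditional mean. Other reads leave it unchanged. Let $T_0$ be the expected number of free scores read under $\mathcal D_0$. The increments are bounded, so optional stopping gives $\mathbb E_0\sum_u(1-b_u)\le d^2T_0/8$.

At termination, $Z_u^2=\delta^2(1-b_u^2)\le2\delta^2(1-b_u)$. Lemma 1 yields

$$T_0\ge\frac{2\Delta^2}{25\,d^2\varepsilon^2}.\tag{4}$$

Taking the supremum proves the lower bound. We also have $Z_u^2\le\delta^2$, so an evaluator that uses at most $U$ queries needs

$$U\ge\Delta^2/(50\varepsilon^2).\tag{5}$$

**Upper bound.** Put $\tau=\varepsilon/8$ and $e_l=C_0\sqrt{S_\tau}\,(l+1)2^{-l/2}$. Let $L$ be the least $l\ge0$ with $e_l\le\varepsilon/4$ or $2^l\ge N^-$. Then

$$L+1\lesssim\log\big(2+\min\{N^-,S/\varepsilon^2\}\big).$$

By Proposition 2, the bias of $Y$ is at most $\varepsilon/2$.

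For $1\le l\le L$ we have $2\tau<e_{l-1}\le\sqrt2\,e_l$. So the $l$th difference in (3) has $L^2$ norm $O(e_l)$, and $\operatorname{Var}Y\lesssim S_\tau(L+1)^3$. By Chebyshev's inequality, $U=\lceil CS_\tau(L+1)^3/\varepsilon^2\rceil$ queries suffice. Each costs at most $3(L+1)$ in expectation. Rounding is harmless because $S_\tau\ge B^2/\pi^2\ge\varepsilon^2$. ∎

### C.3 Proof of Theorem 3

**The metric.** For $s\in\{-1,0,1\}^{\mathbb N}$, put

$$p(s)=\tfrac12+\sum_{j\ge1}s_j5^{-j}\in[\tfrac14,\tfrac34],\qquad F_0(p(s))=\sum_{j\ge1}s_j^25^{-j}.$$

If two sequences first differ at index $j$, their values of $p$ differ by at least $5^{-j}/2$. Their values of $F_0$ differ by at most $\frac54 5^{-j}$. So $F_0$ is well defined and extends to a $\frac52$-Lipschitz map $[0,1]\to[0,1/4]$.

Set $F(p)=(F_0(p)+3(1-p))/4$. This function is decreasing and $2$-Lipschitz, and $B\ge1/2$. Changing one irrelevant score changes $M$ by at most $2/N^-$, and $N^+=1$. Hence $S\le4$, and Proposition 1 gives $S_\tau\asymp1$.

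**Upper bound.** The sampled fraction of irrelevant items that outrank the relevant item has standard deviation at most $m^{-1/2}$. Stretching changes this fraction by at most $1/m$. Thus $\|\widehat M_m-M\|_{L^2}\lesssim m^{-1/2}$. Choose $2^L\asymp\varepsilon^{-2}$ large enough to make the bias at most $\varepsilon/2$. Then (3) gives variance $O(L)$ at cost $O(L)$ per query.

**The two laws.** Put $J=\lfloor\log_5(1/(90\varepsilon))\rfloor\ge1$ and $\eta=18\varepsilon/J$. Under $G$, the digits $s_1,\dots,s_J$ are independent and uniform, and all later digits are zero. The relevant score is $0$. Each irrelevant score is $1$ with probability $p=p(s)$ and $-1$ otherwise. Let

$$g=\eta\sum_{j=1}^J5^jg_j,\qquad g_j=3s_j^2-2.$$

Then $\mathbb Eg=0$ and $|g|\le\frac52\eta5^J\le\frac12$. Since $\mathbb Eg_js_j=0$ and $\mathbb Eg_js_j^2=2/3$, we have $\mathbb E[gF(p)]=\eta J/6=3\varepsilon$. Moreover, $|\mathbb E[M\mid s]-F(p)|\le(N^-)^{-1/2}\le\varepsilon$. The two means therefore differ by at least $5\varepsilon/2$.

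**A likelihood inequality.** Suppose $t$ irrelevant scores of a query have been revealed, of which $y$ equal $1$. Put

$$\ell(p)=p^y(1-p)^{t-y},\qquad R(p)=\sqrt{t+(y-tp)^2}.$$

We claim that, for $h>0$ and $p\pm h\in[1/4,3/4]$,

$$|\ell(p-h)-2\ell(p)+\ell(p+h)|\lesssim\sum_{p'\in\{p-h,p,p+h\}}\ell(p')\min\{1,h^2R(p')^2\}.\tag{6}$$

First suppose $hR(p)\le1$. We have $(\log\ell)'(p)=(y-tp)/(p(1-p))$, and $|(\log\ell)''|\le16t$ on $[1/4,3/4]$. Hence

$$\log\frac{\ell(p\pm h)}{\ell(p)}=\pm v+O(h^2R(p)^2),\qquad|v|\lesssim hR(p).$$

After exponentiating and adding, the terms $\pm v$ cancel, which gives (6).

Now suppose $hR(p)>1$. Each of the three points $p'$ satisfies $R(p)\le R(p')+ht\le R(p')+hR(p')^2$. This forces $hR(p')>1/2$, and (6) follows from the triangle inequality.

**Summing over scales.** The values of $g_j$ at $s_j=-1,0,1$ are $1,-2,1$. Apply (6) with $h=5^{-j}$, sum over the other digits, and divide by the marginal likelihood. Let $R_u$ be the final value of $R$ for query $u$, evaluated at its latent $p$. We obtain

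$$|Z_u|\lesssim\eta\,\mathbb E_0\Big[\sum_j5^j\min\{1,25^{-j}R_u^2\}\,\Big|\,\mathcal T\Big]\lesssim\eta\,\mathbb E_0[R_u\mid\mathcal T].$$

The last step splits the sum at $5^j=R_u$ into two geometric series.

Given all latent variables, each new irrelevant score raises $\sum_uR_u^2$ by $1+p(1-p)\le5/4$ in conditional mean. Stopping at bounded times and applying Fatou's lemma gives $\mathbb E_0\sum_uR_u^2\le\frac54T_0$. By Jensen's inequality and Lemma 1, $1\lesssim\eta^2T_0$. Thus $T_0\gtrsim J^2/\varepsilon^2$. ∎

## Appendix D: Proofs for Standard Metrics

Write $P=N^+$ and $N=N^-$. The *Bernoulli instance with parameter $p$* has all relevant scores equal to $0$. Its irrelevant scores are independently $1$ with probability $p$ and $-1$ otherwise. Then $r_i=i+a$, where $a\sim\mathrm{Bin}(N,p)$. The distance between parameters $p$ and $p'$ is $2|\arcsin\sqrt p-\arcsin\sqrt{p'}|$.

### D.1 Proof of Theorem 4

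We first bound stability in general. Break ties within the free class at random, so that the rank $\rho$ of $X_1$ in its class, counted from the top, is uniform. The value of the metric after moving this item to the bottom does not depend on $X_1$. If the move changes the metric by at most $D(\rho)$, Jensen's inequality gives

$$(n\gamma^\pm)^2\le n\sum_{\rho=1}^nD(\rho)^2.\tag{7}$$

**AUC.** Here $D\le1/n$ and $B=1$, so $S_\tau\asymp1$. One random relevant–irrelevant pair per query gives an unbiased estimate in $[0,1]$.

**RR.** Compare $p=0$ with $p=1/N$. In the second case $\Pr(a\ge1)\ge1/2$, so $\Delta\ge1/4$ and $d^2\le\pi^2/N$. Proposition 1 and complete scoring give the upper bounds.

**AP, lower bound.** Compare $p=0$ with $p=P/N$. An integer mean of a binomial law is a median, so $\Pr(a\ge P)\ge1/2$. On this event $\mathrm{AP}\le1/2$. Thus

$$\Delta\ge1/4,\qquad d^2\le\pi^2P/N.\tag{8}$$

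**AP, upper bound.** Choose a relevant item uniformly and score it. Its rank $i$ within its class is uniform. Visit all $N+P$ items, including this one, in random order. Let $H$ be the first time the visited item is ranked at or above the chosen item, and let $I$ indicate that it is relevant. The item found is uniform among the top $r_i$, so $\mathbb EI=\mathrm{AP}$.

With $t_0=(N+P)/P$, comparison with an integral gives

$$\Pr(H\ge t)\le\frac1P\sum_{i=1}^P\Big(1-\frac i{N+P}\Big)^{t-1}\le\min\{1,t_0/t\}.$$

Draw an independent integer budget $K$ with $\Pr(K\ge t)=q_t=\min\{1,\sqrt{t_0/t}\}$. Stop at time $\min(H,K)$ and return $I\,\mathbf 1\{H\le K\}/q_H$. This estimate is unbiased. Its second moment is at most

$$\mathbb E\max\{1,\sqrt{H/t_0}\}\le1+\int_1^\infty y^{-2}dy=2.$$

Its expected cost is at most $1+\sum_t\min\{1,(t_0/t)^{3/2}\}\le1+3t_0$. Hence $T(\varepsilon)\lesssim N/(P\varepsilon^2)$. Letting $\varepsilon\to0$ in the lower bound of Theorem 2 also gives $S\lesssim N/P$.

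**NDCG.** The normalizer is $W=\sum_{i\le P}w(i)\asymp P/\log(2P)$.

Moving an irrelevant item to the bottom lifts at most $P$ relevant items by one place, to distinct positions that are at least $\rho$. Convexity of $w$ gives $D(\rho)\le(w(\rho)-w(\rho+P))/W$. For a relevant item,

$$D(\rho)\le\frac{w(\rho)-w(N+P)}W\le\frac{w(\rho)-w(\rho+N)}W.$$

For $t\ge1$, splitting the sum at $\rho=\sqrt t$ gives

$$\sum_{\rho\ge1}(w(\rho)-w(\rho+t))^2\lesssim\sqrt t+\sum_{\rho>\sqrt t}\frac{\log^2(1+t/\rho)}{\log^4(2t)}\lesssim\frac t{\log^4(2t)}.$$

Using $t=P$ and $t=N$ in (7), we get $S\lesssim N/(P\log^2(2P))$. The pair of instances used for (8) gives the matching lower bound, because for NDCG it has

$$\Delta\ge\frac{P(w(P)-w(2P))}{2W}\gtrsim\frac1{\log(2P)}.$$

**Recall@$k$.** Here $D(\rho)\le\mathbf 1\{\rho\le k\}/P$. By (7) and Proposition 1, $S\le N\min\{1,k/P^2\}$.

For the lower bound, let $k'=\min\{k,P\}$ and $v=2+k'/\sqrt k$. Define $p_0$ and $p_1$ by

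$$\sqrt{Np_0}=\max\{0,\sqrt k-v\},\qquad\sqrt{Np_1}=\sqrt k+v.$$

Then $p_1\le16k/N\le1/2$, so $d^2\lesssim v^2/N$.

For $p>0$ we have $\mathbb E(\sqrt a-\sqrt{Np})^2\le\operatorname{Var}(a)/(Np)\le1$. Thus $|\sqrt a-\sqrt{Np}|\le2$ with probability at least $3/4$. On this event, $a\ge k$ under $p_1$. Under $p_0$, either $a=0$ or $\sqrt a\le(k-k')/\sqrt k$, and both imply $a\le k-k'$.

The recall on these events is, respectively, $0$ and its maximum $k'/P$. Hence $\Delta\ge k'/(2P)$ and

$$\frac{\Delta^2}{d^2}\gtrsim\frac{N\min\{k'^2,k\}}{P^2}=N\min\Big\{1,\frac k{P^2}\Big\}.$$

In each case, Theorem 2 gives the remaining bounds on $T$. ∎

### D.2 Proof of Theorem 5

By (4), (5) and (8), we have $Um\gtrsim N/(P\varepsilon^2)$ and $U\gtrsim\varepsilon^{-2}$. We may assume $Um\le N/\varepsilon^2$. Put

$$b=\lceil\log_2(N/\varepsilon^2)\rceil+3,\qquad\kappa=\frac1{4b^2m}.$$

If $N\kappa<4$, then $m>N/(16b^2)$ and the claim follows. So assume $N\kappa\ge4$. In particular $m\le N$. We may give the evaluator $m$ distinct items per query, from which it can simulate sampling with replacement.

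**Two indistinguishable mixtures.** Let $J\sim\mathrm{Bin}(2b,1/2)-b$. Use Bernoulli instances with $p=\kappa J^2\le1/(4m)$, where $J$ is conditioned to be even under one law and odd under the other.

The expectation $\mathbb E(-1)^J\varphi(J)$ is a multiple of a difference of order $2b$. It vanishes for polynomials $\varphi$ of degree below $2b$. The two laws of $p$ therefore have equal moments of all orders below $b$.

Expand the law of $m$ Bernoulli observations in powers of $p$. The coefficient of $p^j$ has $\ell_1$ norm at most $2^j\binom mj$. So the total variation distance for one query is at most $\frac12\sum_{j\ge b}2^{-j}=2^{-b}$, and for all queries it is at most $1/8$. Accuracy forces the two means to differ by at most $2\varepsilon$.

**The gap between the means.** Draw $i$ uniformly from $\{1,\dots,P\}$ and then $V\sim\mathrm{Beta}(1,i)$. Since $\mathbb E[(1-V)^a\mid i,a]=i/(i+a)$, the expected AP at parameter $p$ is $\mathbb E(1-pV)^N$. The gap between the means is therefore $2\mathbb E\psi(V)$, where

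$$\psi(v)=\mathbb E\big[(-1)^J(1-v\kappa J^2)^N\big].$$

The functional $\varphi\mapsto\mathbb E(-1)^J\varphi(J^2)$ uses $b+1$ nodes and annihilates polynomials of degree below $b$. Its weight at the largest node has sign $(-1)^b$. It is thus $(-1)^b$ times a positive multiple of a divided difference of order $b$. The $b$th derivative of $y\mapsto(1-v\kappa y)^N$ has sign $(-1)^b$ or vanishes on $[0,b^2]$. Hence $\psi\ge0$ on $[0,1]$.

Put $v_0=2/(N\kappa)\le1/2$. The terms of $\psi$ with $J\ge1$ alternate in sign and decrease in size. By symmetry of $J$, for $v\ge v_0$,

$$\psi(v)\ge\Pr(J=0)(1-2e^{-2})\gtrsim b^{-1/2}.$$

Also $\Pr(V\ge v_0)=P^{-1}\sum_{i\le P}(1-v_0)^i\gtrsim\min\{1,N\kappa/P\}$. Consequently,

$$\varepsilon\gtrsim b^{-1/2}\min\{1,N\kappa/P\}.$$

If the minimum is $N\kappa/P$, then $m\gtrsim N/(P\varepsilon b^{5/2})$, and we multiply by $U\gtrsim\varepsilon^{-2}$. Otherwise $\varepsilon\gtrsim b^{-1/2}$, so $Um\gtrsim N/(P\varepsilon^2)\gtrsim N/(P\varepsilon^3\sqrt b)$. Both cases give the claim. ∎

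### D.3 Proof of Proposition 3

The relevant items divide the ranking into $P+1$ gaps. Let $n_j$ count the irrelevant items in gap $j$, and set

$$M=\sum_{j=0}^P\Big(\frac1{P+1}-\frac{n_j}N\Big)_+.$$

Moving an irrelevant item changes $M$ by at most $1/N$. Moving a relevant item replaces at most three terms, so it changes $M$ by at most $3/(P+1)$. Hence $S\le9$.

Fix distinct relevant scores and one score value in each gap. Under $\mathcal D_0$, irrelevant scores are i.i.d. uniform over all gaps. Then $\mu\le\frac12\sqrt{(P+1)/N}\le1/20$. Under $\mathcal D_1$, each query selects a uniformly random half of the gaps, and its irrelevant scores are i.i.d. uniform over that half. Then $\mu\ge1/2$.

Consider the process that returns, for each new irrelevant item, a uniformly random gap not yet seen in its query. Both experiments can be coupled with this process until a gap repeats. Their first $t$ reads are therefore within total variation distance $2t^2/(P+1)$.

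Let an evaluator be $1/10$-accurate with expected cost at most $T$. Consider the event that it stops within $10T$ reads and outputs at most $3/20$. By Markov's inequality, this event has probability at least $0.65$ under $\mathcal D_0$. It has probability at most $0.25$ under $\mathcal D_1$. Hence $2(10T)^2/(P+1)\ge0.4$, and $T\gtrsim\sqrt P$. ∎
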